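# On the rate of the greedy algorithm for reduced bases in $L_p$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal F\subset L_p$ be a compact set whose Kolmogorov widths are $O(n^{-\alpha})$, and let $\mu=|\frac1p-\frac12|$. For $\alpha>\mu$ the error of the greedy algorithm is known to be at most $n^{\mu-\alpha}$ times a positive power of $\ln n$. We show that this power can be made negative if $1\le p<2$ and $\alpha\ge\mu$, or if $2<p<\infty$ and $\mu\le\alpha<\frac12$. For all other pairs $(p,\alpha)$ with $\alpha>\mu$, the worst case error in an infinite dimensional $L_p$ has exact order $n^{\mu-\alpha}$.

*Keywords:* Greedy algorithm, Reduced basis method, Kolmogorov widths, $L_p$-spaces

## 1. Introduction

Let $\mathcal F$ be a compact subset of the unit ball of a real Banach space $X$. The greedy algorithm starts from $V_0=\{0\}$. Given $V_n$, it picks an element $f_n\in\mathcal F$ farthest from $V_n$ and puts $V_{n+1}=\operatorname{span}\{f_0,\dots,f_n\}$. Its error is

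$$\sigma_n=\sigma_n(\mathcal F;X)=\operatorname{dist}(f_n,V_n)=\max_{f\in\mathcal F}\operatorname{dist}(f,V_n).$$

The algorithm comes from the reduced basis method for parametric PDEs. Its natural benchmark is the Kolmogorov width

$$d_n=d_n(\mathcal F;X)=\inf_{\dim Y\le n}\ \sup_{f\in\mathcal F}\operatorname{dist}(f,Y).$$

We study $\sigma_n$ under the assumption

$$d_n(\mathcal F;X)\le C_0n^{-\alpha},\qquad n=1,2,\dots\tag{1}$$

In a Hilbert space (1) implies $\sigma_n\le Cn^{-\alpha}$ [3], and in any Banach space it implies $\sigma_n\le C_\epsilon n^{1/2-\alpha+\epsilon}$ [6]. Intermediate estimates use the Banach–Mazur distance. Let $\gamma_n(X)$ be the supremum of $d(Z,\ell_2^{\dim Z})$ over subspaces $Z\subset X$ of dimension at most $n$, and let $\tilde\gamma_n(X)$ be the supremum of $\gamma_n$ over the quotients of $X$. Wojtaszczyk [16, Theorem 2.3] proved that $\tilde\gamma_n(X)\le Cn^\mu$ and $\alpha>\mu$ give $\sigma_n\le Cn^{\mu-\alpha}(\ln(n+2))^\alpha$. Nguyen [12] replaced $\tilde\gamma_n$ by $\gamma_n$ and obtained

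$$\sigma_n\le Cn^{\mu-\alpha}(\ln(n+2))^{\min(\alpha,1/2)}.\tag{2}$$

This is the best published estimate under (1) that we know of. Estimates under other assumptions on $\mathcal F$ can be found in [8,12].

Both results apply to $L_p$ with $\mu=|\frac1p-\frac12|$, and an example in [16] suggests that $n^{\mu-\alpha}$ is the true order. That example, however, has $p>2$ and $\alpha>\frac12$. Our main result is that for $p<2$, and for $p>2$ with $\alpha<\frac12$, the algorithm always converges faster than $n^{\mu-\alpha}$.

**Theorem 2.5.** *Let $\mathcal F$ be a compact subset of the unit ball of $L_p$ satisfying (1), and let $\mu=|\frac1p-\frac12|$. Assume that one of the following holds:*

1. *$2<p<\infty$, $\ \mu\le\alpha<\frac12$ and $\beta_0=(p-2)(\frac12-\alpha)$;*
2. *$1\le p<2$, $\ \alpha\ge\mu$ and $\beta_0=\mu/(\alpha+1-\frac1p)$.*

*Then for every $\beta<\beta_0$ there is $C=C(p,\alpha,\beta,C_0)$ such that*

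$$\sigma_n(\mathcal F;L_p)\le C\,n^{\mu-\alpha}(\ln(n+2))^{-\beta},\qquad n=1,2,\dots\tag{3}$$

For example, in $L_1$ the factor $(\ln n)^{1/2}$ in (2) becomes $(\ln n)^{-\beta}$ for any $\beta<\frac1{2\alpha}$. The theorem also covers the endpoint $\alpha=\mu$, which is excluded in [12,16]. There it gives $\sigma_n=O((\ln n)^{-\beta})$ for every $\beta<2\mu$.

In Section 3 we show that the range of the theorem cannot be enlarged within $\alpha>\mu$: for all remaining pairs $(p,\alpha)$ the worst case order is exactly $n^{\mu-\alpha}$. We also construct, for each $0<\mu<\frac12$, a space with $\tilde\gamma_n(X)\le n^\mu$ in which this order is attained for every $\alpha>\mu$. So (3) cannot be deduced from the geometric assumption used in [12,16]. The gain in (3) is logarithmic, and we do not know whether the power of $n$ can be lowered as well.

Throughout, $L_p$ is taken over a $\sigma$-finite measure and $p'$ is the conjugate exponent. For a matrix or operator $B$ we write $\|B\|$ for the operator norm and $\|B\|_{S_t}$ for the $\ell_t$ (quasi-)norm of its singular values. We put $\|B\|_{\rm row}=\max_i\sum_j|B_{ij}|$. The constants $C,c>0$ may change from line to line and depend only on the fixed parameters.

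## 2. Upper estimates in $L_p$-spaces

As in [6], we encode the algorithm in a triangular matrix with diagonal $(\sigma_i)$. The proofs in [6,12,16] bound a determinant. We instead multiply the matrix by two triangular contractions and bound the trace of the product. This allows us to use the fact that, apart from a part of low rank, the matrix has very small entries.

For a positive semidefinite matrix $B$ put $\Delta(B)=\ln\det(I+B)$. This function is monotone for the positive semidefinite order $\preceq$. By concavity, for $B,B'\succeq0$ we have

$$\Delta(B+B')\le\Delta(B)+\operatorname{tr}B',\qquad \Delta(B)\le l\ln\Big(1+\frac{\operatorname{tr}B}{l}\Big)\quad\text{if }\operatorname{rank}B\le l.\tag{4}$$

**General Banach spaces.** Assume (1) and fix $N\ge1$ with $\sigma_N>0$. For $0\le j<N$ the Hahn–Banach theorem gives a functional $\lambda_j$ of norm one which vanishes on $V_j$ and satisfies $\lambda_j(f_j)=\sigma_j$. To a sequence $x=(x_i)_{i<N}$ in $X$ we assign the matrix

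$$M(x)=[\lambda_j(x_i)]_{i,j<N}.$$

For $f=(f_i)_{i<N}$ the matrix $M(f)$ is lower triangular, and its diagonal entries are at least $\sigma_N$.

By (1), for every $k\ge0$ there is a sequence $g^k=(g_i^k)_{i<N}$, contained in a subspace of dimension at most $2^k$, such that

$$\|f_i-g_i^k\|\le2C_02^{-k\alpha}.\tag{5}$$

Such dyadic approximations were also used in [12].

**Lemma 2.1.** *Suppose that $\gamma_n(X)\le C_1n^\mu$ for all $n$, where $0\le\mu\le\alpha$, and put $\kappa=N^{\mu-\alpha}$. Then*

$$\sigma_N\le C\kappa.\tag{6}$$

*If $m=2^K\le N$ and $G$ is $M(g^K)$ or its transpose, then $\operatorname{rank}G\le m$ and*

$$\Delta(\kappa^{-2}GG^T)\le Cm\ln(2N/m).\tag{7}$$

**Proof.** Put $t=\frac1{2(1+\alpha-\mu)}\le\frac12$. Suppose that the $x_i$ lie in a subspace $Z$ of dimension at most $l$ and that $\|x_i\|\le Cl^{-\alpha}$. Choose a Euclidean norm on $Z$ with $\|z\|\le|z|\le C_1l^\mu\|z\|$. The functionals $\lambda_j$ have norm at most one on $(Z,|\cdot|)$. Hence $M(x)$ is a product of two matrices with Hilbert–Schmidt norms at most $C\sqrt N\,l^{\mu-\alpha}$ and $\sqrt N$, so $\|M(x)\|_{S_1}\le CNl^{\mu-\alpha}$. Since its rank is at most $l$, Hölder's inequality gives

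$$\|M(x)\|_{S_t}^t\le l^{1-t}\|M(x)\|_{S_1}^t\le CN^tl^{1/2}=C\kappa^t\sqrt{lN}.\tag{8}$$

The function $\|\cdot\|_{S_t}^t$ is subadditive for $0<t\le1$ [11]. We apply (8) to $g^0$ with $l=1$ and to $g^k-g^{k-1}$ with $l=2^{k+1}$, for $1\le k\le K$. Summing, we get

$$\|G\|_{S_t}^t\le C\kappa^t\sqrt{mN}.$$

The matrix $G$ has at most $m$ non-zero singular values, and $\ln(1+u^2)\le\frac2t\ln(1+u^t)$ for $u\ge0$. By concavity, the left side of (7) is at most $\frac{2m}t\ln(1+C\sqrt{N/m})$. This proves (7).

Now take $2^K\le N<2^{K+1}$ and apply (8) also to $f-g^K$, with $l=2N$. We obtain $\|M(f)\|_{S_t}^t\le C\kappa^tN$. The arithmetic–geometric mean inequality gives

$$\sigma_N^t\le|\det M(f)|^{t/N}\le N^{-1}\|M(f)\|_{S_t}^t\le C\kappa^t.\qquad\square$$

The lemma applies to $L_p$, $1\le p\le\infty$, because $\gamma_n(L_p)\le n^{|1/p-1/2|}$ [15, III.B.9].

**Triangular matrices.** For $B\succeq0$ let $I+B=LL^T$ be the Cholesky factorisation, and put $Q_B=L^{-1}$. This matrix is lower triangular with positive diagonal. From $Q_B(I+B)Q_B^T=I$ we get

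$$\|Q_B\|\le1,\qquad Q_BBQ_B^T\preceq I,\qquad\det Q_B=e^{-\Delta(B)/2}.\tag{9}$$

The next lemma uses the polynomial approximation argument of Demko, Moss and Smith [5]. For its use with inverse Cholesky factors see [1].

**Lemma 2.2.** *Let $B\succeq0$ and $\|B\|_{\rm row}\le\Lambda$, where $\Lambda\ge1$. For every integer $k\ge1$ and every row $q_i$ of $Q_B$ there is a vector $\tilde q_i$ with*

$$\|\tilde q_i\|_1\le\sqrt{2\Lambda}\,7^k,\qquad\|q_i-\tilde q_i\|_2\le2\sqrt{2\Lambda}\,e^{-k/\sqrt\Lambda}.$$

**Proof.** Let $B_i$ and $L_i$ be the leading principal submatrices of $B$ and $L$ ending at index $i$. Then $I+B_i=L_iL_i^T$ and $L_i^{-1}e_i=L_{ii}^{-1}e_i$. Omitting the final zero coordinates of $q_i$, we therefore have

$$q_i=L_{ii}(I+B_i)^{-1}e_i,\qquad L_{ii}^2\le1+B_{ii}\le2\Lambda.$$

The spectrum of $B_i$ lies in $[0,\Lambda]$. Let $T_j$ be the Chebyshev polynomials and put

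$$\pi(u)=\frac1{1+u}\Big(1-\frac{T_k(1-2u/\Lambda)}{T_k(1+2/\Lambda)}\Big).$$

The bracket vanishes at $u=-1$, so $\pi$ is a polynomial of degree $k-1$. We have $T_k(1+2/\Lambda)\ge1$, and also

$$T_k(1+2/\Lambda)\ge\tfrac12(1+2/\sqrt\Lambda)^k\ge\tfrac12e^{k/\sqrt\Lambda}.$$

Hence on $[0,\Lambda]$ we have $|\pi|\le2$ and $|\pi(u)-(1+u)^{-1}|\le2e^{-k/\sqrt\Lambda}$. So $\tilde q_i=L_{ii}\pi(B_i)e_i$ satisfies the second estimate.

Since $|\pi|\le2$ on $[0,\Lambda]$, we can write $\pi(u)=\sum_{j<k}c_jT_j(1-2u/\Lambda)$ with $|c_j|\le4$. The symmetric matrix $Y=I-2B_i/\Lambda$ has norm at most $3$ on $\ell_1$. The recurrence $T_{j+1}(Y)=2YT_j(Y)-T_{j-1}(Y)$ shows that $T_j(Y)$ has norm at most $7^j$ on $\ell_1$. Thus $\|\pi(B_i)e_i\|_1\le4\sum_{j<k}7^j\le7^k$. $\square$

The following proposition is the main step. Its use of $\ln\det$ is related to the potential argument for online least squares, see [4, Chap. 11].

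**Proposition 2.3.** *Let $A$ be an $N\times N$ triangular matrix whose diagonal entries are at least $\sigma>0$. Suppose that*

$$A=G+UW+E,$$

*where $W:\ell_2^N\to\mathcal H$ and $U:\mathcal H\to\ell_2^N$ for a Hilbert space $\mathcal H$. Assume that, for some positive $\kappa,a,D,\delta$, some $0<\eta\le1$ and some $\Lambda\ge1$,*

- *$\operatorname{rank}G\le m$ and $\Delta(\kappa^{-2}GG^T)\le\eta^2N$;*
- *$\Delta(UU^*)\le aN$ and $\|UU^*\|_{\rm row}\le\Lambda$;*
- *$\|W\|_{S_2}\le D\sqrt N$, and the entries of $UW$ have modulus at most $\delta$.*

*Then for every integer $k\ge1$*

$$e^{-(a+1)/2}\sigma\le\frac{\kappa m}N+\frac{\|E\|_{S_1}}N+D\eta+3\Lambda\big(7^k\delta+De^{-k/\sqrt\Lambda}\big).\tag{10}$$

**Proof.** Reversing the order of the indices preserves the assumptions, so we may take $A$ lower triangular. Let $Q=Q_B$ with $B=UU^*$, and let $P=Q_{B'}$ with $B'=\kappa^{-2}QGG^TQ^T$. By (9),

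$$\|P\|\le1,\qquad\|Q\|\le1,\qquad\|QU\|\le1,\qquad\|PQG\|\le\kappa.$$

The singular values of $QG$ do not exceed those of $G$, so $\Delta(B')\le\eta^2N$. The matrices $P,Q,A$ are all lower triangular. Therefore

$$\operatorname{tr}(PQA)=\sum_iP_{ii}Q_{ii}A_{ii}\ge N\sigma(\det P\det Q)^{1/N}\ge N\sigma e^{-(a+1)/2}.\tag{11}$$

For the upper bound we write

$$PQA=PQG+PQE+(P-I)QUW+QUW.$$

The traces of the first two terms have modulus at most $\kappa m$ and $\|E\|_{S_1}$. For the third term note that $\|P\|_{S_2}^2\le N$, and so

$$\|P-I\|_{S_2}^2\le2\sum_i(1-P_{ii})\le-2\sum_i\ln P_{ii}=\Delta(B')\le\eta^2N.$$

This gives

$$|\operatorname{tr}((P-I)QUW)|\le\|P-I\|_{S_2}\|QU\|\,\|W\|_{S_2}\le ND\eta.$$

For the last term let $\tilde Q$ be the matrix with the rows $\tilde q_i$ from Lemma 2.2. The bound on the entries of $UW$ gives $|\operatorname{tr}(\tilde QUW)|\le N\sqrt{2\Lambda}\,7^k\delta$. Since $\|U\|\le\sqrt\Lambda$, we also have

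$$|\operatorname{tr}((Q-\tilde Q)UW)|\le\|Q-\tilde Q\|_{S_2}\|U\|\,\|W\|_{S_2}\le2\sqrt2\,N\Lambda De^{-k/\sqrt\Lambda}.$$

Adding these estimates and comparing with (11), we get (10). $\square$

**Splitting in $L_p$.** The lattice structure of $L_p$ enters through the next lemma. Its proof combines two standard devices, a change of density and a splitting into peak and flat parts.

**Lemma 2.4.** *Let $1\le s<2$, $\mu=\frac1s-\frac12$ and $\rho=\frac1\mu-2$. Let $(\phi_i)_{i<N}$ and $(\psi_j)_{j<N}$ lie in the unit balls of $L_s$ and $L_{s'}$ respectively. For every $0<\epsilon\le1$ there is a decomposition*

$$\Big[\int\phi_i\psi_j\Big]_{i,j<N}=UW+E,$$

*with $UW$ factoring through a Hilbert space as above, such that the entries of $UW$ have modulus at most $1$ and*

$$\|W\|_{S_2}\le N^{\mu+\frac12},\qquad\|E\|_{S_1}\le\epsilon N^{\mu+1},\qquad\operatorname{tr}UU^*\le N,\qquad\|UU^*\|_{\rm row}\le\epsilon^{-\rho}.$$

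*If the $\phi_i$ lie in a subspace of dimension at most $l$, then for every $z>0$*

$$\Delta(zUU^*)\le l\ln(1+2zN/l)+2z\epsilon^2N.\tag{12}$$

**Proof.** Put $w=(\sum_i|\phi_i|^s)^{1/s}$, and let $\nu$ be the measure on $\{w>0\}$ with density $w^s$. Its total mass is at most $N$. Define $u_i=\phi_i/w$ and $v_j=\psi_jw^{1-s}$. Then

$$\int\phi_i\psi_j=\int u_iv_j\,d\nu,\qquad\sum_i|u_i|^s=1,\qquad\|u_i\|_{L_s(\nu)}\le1,\qquad\|v_j\|_{L_{s'}(\nu)}\le1.$$

Let $\mathcal H=L_2(\nu)$ and $We_j=v_j$. By Hölder's inequality $\|v_j\|_{\mathcal H}\le N^\mu$, which gives the bound on $W$.

Put $\tau=\epsilon^{2/(2-s)}$ and write $u_i=u_i'+u_i''$, where $u_i'=u_i\mathbf 1_{\{|u_i|>\tau\}}$. For $h\in\mathcal H$ define

$$Uh=\Big(\int u_i'h\,d\nu\Big)_i,\qquad U''h=\Big(\int u_i''h\,d\nu\Big)_i,$$

and let $E=U''W$. The entries of $UW$ have modulus at most $\int|u_iv_j|\,d\nu\le1$.

Pointwise we have $\sum_iu_i^2\le1$ and $\sum_i|u_i''|^2\le\tau^{2-s}=\epsilon^2$. Hence

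$$\|U\|_{S_2}^2\le N,\qquad\|U+U''\|_{S_2}^2\le N,\qquad\|U''\|_{S_2}^2\le\epsilon^2N.$$

This gives the bounds on $\operatorname{tr}UU^*$ and on $E$. Next, $|u_i'|\le\tau^{1-s}|u_i|^s$, so

$$\sum_j\int|u_i'u_j'|\,d\nu\le\tau^{2-2s}\int|u_i|^s\,d\nu\le\epsilon^{-4(s-1)/(2-s)}=\epsilon^{-\rho}.$$

Finally, if the $\phi_i$ span a space of dimension at most $l$, so do the $u_i$. Then $U_0=U+U''$ has rank at most $l$. Since $UU^*\preceq2U_0U_0^*+2U''(U'')^*$, estimate (12) follows from (4). $\square$

We can now prove the result stated in the Introduction.

**Theorem 2.5.** *Let $\mathcal F$ be a compact subset of the unit ball of $L_p$ satisfying (1), and let $\mu=|\frac1p-\frac12|$. Then (3) holds for every $\beta<\beta_0$ in each of the following cases:*

1. *$2<p<\infty$, $\ \mu\le\alpha<\frac12$ and $\beta_0=(p-2)(\frac12-\alpha)$;*
2. *$1\le p<2$, $\ \alpha\ge\mu$ and $\beta_0=\mu/(\alpha+1-\frac1p)$.*

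**Proof.** Since $\sigma_N\le1$, it suffices to consider large $N$ with $\sigma_N>0$. Put

$$\kappa=N^{\mu-\alpha},\qquad R=(\ln N)^b,\qquad k=\lfloor\tfrac\mu4\ln N\rfloor,$$

where $b>0$ will be fixed in each case. Choose $m=2^K$ with $N/(2R)<m\le N/R$. By Lemma 2.1, the matrix $M(g^K)$ and its transpose satisfy the first assumption of Proposition 2.3 with $\eta=C\sqrt{(\ln R)/R}$. For large $N$ we have $\eta\le1$.

In both cases we will apply Proposition 2.3 with

$$a\le C,\quad\delta\le CR^\alpha N^{-\alpha},\quad D\le C\kappa R^\alpha,\quad\frac{\|E\|_{S_1}}N\le DR^{-1/2},\quad\Lambda\le2(\ln N)^{2-2\theta},\tag{13}$$

for some fixed $\theta>0$. Let us first see what this yields. We have $7^k\le N^{\mu/2}$ and $k/\sqrt\Lambda\ge c(\ln N)^\theta$. So the last term in (10) is at most

$$C\kappa\Lambda R^\alpha\big(N^{-\mu/2}+e^{-c(\ln N)^\theta}\big),$$

which is less than $\kappa/R$ for large $N$. Thus (10) and (13) imply

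$$\sigma_N\le C\Big(\frac\kappa R+D\sqrt{\frac{\ln R}R}\Big).\tag{14}$$

We identify the functionals $\lambda_j$ with elements of $L_{p'}$.

*(1)* Fix $0<b<p-2$. Take $A=M(f)^T$ and $G=M(g^K)^T$, and put $h=2C_0m^{-\alpha}\le CR^\alpha N^{-\alpha}$. By (5),

$$A-G=h\Big[\int\lambda_i\psi_j\Big],\qquad\psi_j=(f_j-g_j^K)/h,\qquad\|\psi_j\|_p\le1.$$

Apply Lemma 2.4 with $s=p'$, $\phi_i=\lambda_i$ and $\epsilon=R^{-1/2}$, and absorb the factor $h$ into $W$ and $E$. Here $\rho=4/(p-2)$. The assumptions of Proposition 2.3 hold with

$$a=1,\qquad\delta=h,\qquad D=hN^\mu,\qquad\Lambda=R^{2/(p-2)}.$$

Since $b<p-2$, all of (13) holds. So (14) gives

$$\sigma_N\le C\kappa R^{\alpha-1/2}\sqrt{\ln R}.$$

It remains to choose $b<p-2$ with $b(\frac12-\alpha)>\beta$.

*(2)* Fix $0<b<2\beta_0$. Take $A=M(f)$ and $G=M(g^K)$. In this case the space with exponent below $2$ is $L_p$ itself, so the low dimension of the approximating subspaces can be used through (12).

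Choose $l=2^{K'}$ with $N/(2\ln R)<l\le N/\ln R$. For large $N$ we have $l\ge m$. Write

$$A-G=M(g^{K'}-g^K)+M(f-g^{K'}).$$

The first sequence lies in a subspace of dimension at most $2l$. By (5), the elements of the two sequences have norms at most

$$h_1=4C_0m^{-\alpha}\le CR^\alpha N^{-\alpha}\qquad\text{and}\qquad h_2=2C_0l^{-\alpha}\le C(\ln R)^\alpha N^{-\alpha}.$$

Apply Lemma 2.4 to the two normalised sequences, with $s=p$ and $\psi_j=\lambda_j$. Use $\epsilon_1=R^{-\alpha-1/2}$ for the first and $\epsilon_2=R^{-1/2}$ for the second. We get

$$A-G=h_1(U_1W_1+E_1)+h_2(U_2W_2+E_2)=UW+E,$$

where, on the direct sum of the two Hilbert spaces,

$$U=\big(R^\alpha U_1,\ U_2\big),\qquad W=\begin{pmatrix}R^{-\alpha}h_1W_1\\ h_2W_2\end{pmatrix},\qquad E=h_1E_1+h_2E_2.$$

We may take $\delta=h_1+h_2$ and

$$D=(R^{-\alpha}h_1+h_2)N^\mu\le C\kappa(\ln R)^\alpha.$$

The choice of $\epsilon_1,\epsilon_2$ gives $\|E\|_{S_1}\le NDR^{-1/2}$.

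We have $UU^*=R^{2\alpha}U_1U_1^*+U_2U_2^*$. By (4), (12) and the choice of $l$,

$$\Delta(UU^*)\le2l\ln(1+R^{2\alpha}N/l)+2N/R+N\le CN.$$

Moreover

$$\|UU^*\|_{\rm row}\le R^{2\alpha+\rho(\alpha+1/2)}+R^{\rho/2}\le2R^{1/\beta_0}=:\Lambda,$$

because $2\alpha+\rho(\alpha+\frac12)=(\alpha+\frac12-\mu)/\mu=1/\beta_0$. Since $b<2\beta_0$, all of (13) holds. So (14) gives

$$\sigma_N\le C\kappa R^{-1/2}(\ln R)^{\alpha+1/2}.$$

Choosing $b<2\beta_0$ with $b>2\beta$ completes the proof. $\square$

**Remark 2.6.** The weak greedy algorithm only requires $\operatorname{dist}(f_n,V_n)\ge\omega\max_{f\in\mathcal F}\operatorname{dist}(f,V_n)$ for a fixed $0<\omega\le1$. The diagonal entries of $M(f)$ are then at least $\omega$ times the error after $N$ steps. Nothing else about the selection was used, so (3) and (6) hold for this algorithm with $C$ replaced by $C/\omega$.

**Remark 2.7.** In case (2) the rows of $Q$ nearly annihilate $U_1$, and Lemma 2.2 says that they are close to vectors of controlled $\ell_1$ norm. A related phenomenon, the presence of compressible vectors in kernels of sparse matrices, is studied in [7].

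## 3. Lower estimates

Let $S_n(X,\alpha)$ be the supremum of $\sigma_n(\mathcal F;X)$ over all compact subsets of the unit ball satisfying (1) with $C_0=1$, and over all realisations of the greedy algorithm.

**Theorem 3.1.** *In (i)–(iii) let $L_p$ be infinite dimensional and let $\alpha>\mu=|\frac1p-\frac12|$. The following hold with $c>0$ independent of $n$.*

(i) *If $p=2$, or if $2<p\le\infty$ and $\alpha\ge\frac12$, then $S_n(L_p,\alpha)\ge cn^{\mu-\alpha}$.*

(ii) *If $2<p<\infty$ and $\alpha<\frac12$, then $S_n(L_p,\alpha)\ge cn^{2\alpha\mu-\alpha}$.*

(iii) *If $1\le p<2$, then $S_n(L_p,\alpha)\ge cn^{\frac{2\alpha}{2\alpha+1}\mu-\alpha}$.*

(iv) *For every $0<\mu<\frac12$ there is a Banach space $X$ with $\tilde\gamma_n(X)\le n^\mu$ such that $S_n(X,\alpha)\ge c(\alpha,\mu)n^{\mu-\alpha}$ for every $\alpha>\mu$.*

**Proof.** Since $S_n$ is non-increasing, we may assume that $n$ is large. Choose $N=2^K$ with $n<N\le2n$. In each case we exhibit vectors $x_1,\dots,x_N$ of norm at most $C$ such that $d_m(\{x_j\})\le Cm^{-\alpha}$ for $1\le m<N$, and such that each $x_j$ is at distance at least $\sigma$ from the span of the others. This gives $S_n\ge\sigma/C$. Recall that $L_p$ contains every $\ell_p^N$ isometrically.

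We will need almost orthogonal vectors. For an odd prime $q\le N$ there are unit vectors $y_1,\dots,y_N\in\ell_2^{2q}$ with

$$|\langle y_i,y_j\rangle|\le\frac{\ln N}{\ln q}\,q^{-1/2},\qquad i\ne j.\tag{15}$$

The construction is standard. Let $r=\lceil\ln N/\ln q\rceil$. If $r\ge q$, the right side of (15) exceeds $1$ and any unit vectors will do. If $r<q$, take $N$ of the $q^r$ vectors $q^{-1/2}(e^{2\pi iP(u)/q})_{u\in\mathbb F_q}$ in $\mathbb C^q=\mathbb R^{2q}$, where $\deg P\le r$ and $P(0)=0$. Then (15) follows from Weil's bound $|\sum_ue^{2\pi iP(u)/q}|\le(r-1)\sqrt q$, valid for $1\le\deg P\le r<q$ [9, Theorem 5.38].

*Proof of (i) for $p<\infty$, and of (ii).* As in [6,16], we take $x_j=\sigma e_j\in\ell_p^N$. For $p=2$ put $\sigma=N^{-\alpha}$. For $2<p<\infty$ we use the classical estimate

$$d_m(\{e_j\};\ell_p^N)\le\min(1,C_pN^{1/p}m^{-1/2}),$$

see [10, Chap. 14, (7.17)]. If $\alpha\ge\frac12$, it allows $\sigma=N^{\mu-\alpha}$. If $\alpha<\frac12$, the minimum is at most $C(N^{1/p}m^{-1/2})^{2\alpha}$, which allows $\sigma=N^{-2\alpha/p}=N^{2\alpha\mu-\alpha}$.

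*Proof of (iii).* Put $\xi=1-\frac{2\mu}{2\alpha+1}\in(0,1)$ and choose a prime $q\in[N^\xi,2N^\xi]$. With $y_j$ from (15) let

$$x_j=(q^{-\alpha}y_j,\ N^{-\alpha}e_j)\in\ell_2^{2q}\oplus_p\ell_p^N.$$

By Dvoretzky's theorem this space is $2$-isomorphic to a subspace of $L_p$. The widths of $\{x_j\}$ are at most $2q^{-\alpha}$ for $m<2q$ and at most $N^{-\alpha}$ for $m\ge2q$, as required.

Let $a\in\mathbb R^N$ have $a_i=1$. By (15) and Hölder's inequality,

$$1\le\Big\|\sum_ja_jy_j\Big\|_2+Cq^{-1/2}N^{1-1/p}\|a\|_p.$$

We multiply by $q^{-\alpha}$ and use $q^{-\alpha-1/2}N^{1-1/p}\le N^{-\alpha}$. This gives $\|\sum_ja_jx_j\|\ge cq^{-\alpha}\ge c'N^{-\alpha\xi}$, which is (iii).

*Proof of (iv), and of (i) for $p=\infty$.* For $2\le k\le K$ choose a prime $q\in(2^{k-1},2^k]$, and let $G_k$ be the Gram matrix of the vectors (15). Put $t_k=K-k+2$. The matrix $G_k$ is positive semidefinite, has unit diagonal and has rank at most $2^{k+1}$. Since $\ln N/\ln q\le t_k$,

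$$\|e_j-G_ke_j\|_\infty\le2t_k2^{-k/2}.\tag{16}$$

The matrix $\Gamma=I+\sum_kt_k^{-2}G_k$ has diagonal entries at most $2$. Hence the Hilbert norm $|x|=(2\langle\Gamma^{-1}x,x\rangle)^{1/2}$ on $\mathbb C^N$ dominates $\|x\|_\infty$. If $0\preceq B\preceq\Gamma$, then $B\Gamma^{-1}B\preceq B$. Taking $B=I$ and $B=t_k^{-2}G_k$, we get $|e_j|\le\sqrt2$ and $|G_ke_j|\le\sqrt2\,t_k$.

Let $X_N$ be the complex interpolation space $[\ell_\infty^N,(\mathbb C^N,|\cdot|)]_{1-2\mu}$, regarded as a real space. Its norm satisfies $\|x\|_\infty\le\|x\|\le\|x\|_\infty^{2\mu}|x|^{1-2\mu}$. Consequently

$$\|e_j\|\le\sqrt2,\qquad\|e_j-G_ke_j\|\le Ct_k2^{-k\mu}.$$

For $x_j=N^{\mu-\alpha}e_j$ and $\alpha>\mu$ this yields

$$d_{2^{k+1}}(\{x_j\};X_N)\le C2^{-k\alpha}\,t_k2^{-(K-k)(\alpha-\mu)}\le C2^{-k\alpha}.$$

By monotonicity $d_m\le Cm^{-\alpha}$ for all $m$. Each $x_j$ is at distance at least $N^{\mu-\alpha}$ from the span of the others, because $\|x\|\ge\|x\|_\infty$. By (16), the same argument works in the real space $\ell_\infty^N$ with $\mu=\frac12$. This completes (i).

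For (iv) let $X$ be the $\ell_2$-sum of the spaces $X_N$, $N=4,8,16,\dots$ It remains to bound $\tilde\gamma_n(X)$, which we do by Pisier's interpolation argument [13]. Let $u$ be a real square matrix of norm at most $1$ and rank at most $n$. For any Banach space $Z$, the norm of $u\otimes I$ on $\ell_2(Z)$ is at most $\|u\|_{S_2}\le\sqrt n$. For a Hilbert space it is at most $1$. By interpolation [2, Theorem 5.1.2], it is at most $n^\mu$ for $Z=X_N$. This bound passes to $X$ and to every quotient of $X$.

Now let $z_1,\dots,z_r$ lie in a subspace $Z$ of a quotient of $X$, with $\dim Z\le n$, and let $u$ be any $r\times r$ contraction. Composing $u$ with the orthogonal projection onto $\{(\varphi(z_j))_j:\varphi\in Z^*\}$ makes its rank at most $n$ and does not change the vectors $\sum_ju_{ij}z_j$. Thus

$$\sum_i\Big\|\sum_ju_{ij}z_j\Big\|^2\le n^{2\mu}\sum_j\|z_j\|^2.$$

By the Lindenstrauss–Pełczyński criterion [14, Theorem 2.4], the validity of this inequality for all such $u$ and $(z_j)$ implies $d(Z,\ell_2^{\dim Z})\le n^\mu$. $\square$

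Estimate (6), Theorem 2.5 and Theorem 3.1(i) together determine when the order $n^{\mu-\alpha}$ is attained in $L_p$.

**Corollary 3.2.** *Let $L_p$, $1\le p\le\infty$, be infinite dimensional and let $\alpha>\mu=|\frac1p-\frac12|$. If $p=2$, or if $p>2$ and $\alpha\ge\frac12$, then*

$$cn^{\mu-\alpha}\le S_n(L_p,\alpha)\le Cn^{\mu-\alpha}.$$

*In all other cases $S_n(L_p,\alpha)=O(n^{\mu-\alpha}(\ln n)^{-\beta})$ for some $\beta>0$.*

In the latter cases, Theorem 3.1(ii) and (iii) show that the loss relative to $n^{-\alpha}$ is still at least a positive power of $n$. The exact order there remains open.
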